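# The Number of Neurons Needed for a Given Maximum Error Cannot Be Estimated Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, unless P = NP, the width of the smallest one-hidden-layer network meeting a supremum error bound cannot be estimated in polynomial time to within any fixed power of itself. This holds with two inputs, for completely specified piecewise linear targets, for every sigmoidal transfer function and the rectifier, and with unrestricted real weights. If upper and lower limits are prescribed instead, estimation is NP-hard even within a factor $2^{s^{1-\delta}}$, where $s$ is the length of the specification. The proof rests on a rigidity theorem for sums of arbitrary plane waves. We also show that a small margin in the error bound permits efficient synthesis of step networks whose width is quadratic in the optimum.

## Keywords

Network synthesis, supremum norm, minimal width, sigmoidal functions, plane waves, hardness of approximation.

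## I. Introduction

Networks with one hidden layer approximate continuous functions uniformly on compact sets [2]. Supremum-norm rates for classes of functions were obtained by Barron [3], and nearly optimal rates by Siegel [4] and by Mao, Siegel, and Xu [5]. Such rates describe the worst member of a class. A particular target may need far fewer neurons.

Ciesielski, Sacha, and Cios [1] took up the design problem for a particular target. Motivated by safety limits in control, they assume that the target is completely known, decompose it into plane waves, and assign all weights explicitly. They also propose using their bound to predict the number of neurons before any weight is computed. The prediction is an upper bound only. We ask how close to the true minimum this, or any other efficient prediction, can be.

Most hardness results concern training on finite samples. Those of Blum and Rivest [6], Jones [7], and Šíma [8] use a growing number of inputs. Froese and Hertrich [9] proved that training rectifier or threshold networks of prescribed width is NP-hard with two inputs. Lee [10] proved NP-hardness of neuron minimization for rectifier networks with two hidden layers under an $L_p$ constraint, $p<\infty$. We know of no published result that excludes a good estimate of the width of a single hidden layer in fixed dimension.

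Our main result excludes even very rough estimates, for all sigmoidal transfer functions at once. We consider networks

$$\mathcal N(x)=c_0+\sum_{i=1}^N c_i\,\phi(w_i\cdot x+t_i),\qquad x\in Q=[-1,1]^2 .$$

A Borel function $\phi:\mathbf R\to[-1,1]$ is *sigmoidal* if it tends to $\pm1$ at $\pm\infty$. Examples are $\tanh$, the ramp, and the step function $\operatorname{sign}$. An *$L$-wave* is a sum

$$F(x)=\sum_{l=1}^L g_l(\omega_l\cdot x),\qquad |\omega_l|=1,$$

with arbitrary locally bounded Borel functions $g_l$. Every network with at most $L$ neurons is an $L$-wave.

We construct specifications for which it is NP-hard to decide which of two situations occurs:

- a small network with only three weight directions meets the specification;
- no $L$-wave meets it, where $L$ is far larger than that network.

The proof has three stages. First, a subset sum problem is encoded by inequalities for plane waves in three fixed directions. Second, we show that an $L$-wave which is small away from three thin strips must be close to a three-direction wave where the strips cross. Third, the inequalities are placed at this crossing, and the rest of the specification forces the required smallness.

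Some ingredients are classical. Products of directional differences annihilate sums of plane waves [11], and the annihilating functions are the "ghosts" of tomography [12]. Subset sums were represented by routes of light in [13]. Our algorithm uses multiplicative weights [14], followed by sampling as in [3].

Sections II and III contain the first two stages, and Section IV the main results. An example and remarks follow in Sections V and VI. All proofs are in the Appendix. Throughout, $C$ denotes absolute constants, $D(r)$ is the closed disc of radius $r$ about the origin, and $[t]_0^1=\max(0,\min(1,t))$.

## II. Waves with Three Fixed Directions

Put

$$\pi_1(z)=z_1,\qquad \pi_2(z)=z_2,\qquad \pi_3(z)=\tfrac12(z_1+z_2).$$

A *standard wave* is a function $G=\sum_{v=1}^3 g_v\circ\pi_v$. The *star* of half-width $W$ is $\Sigma(W)=\{z:\min_v|\pi_v(z)|\le W\}$.

An instance of SUBSET SUM consists of positive integers $a_1,\dots,a_m$ and $b<S=\sum a_i$. It is *solvable* if some subset of the $a_i$ has sum $b$. Deciding solvability is NP-complete [15].

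### A. Blocks and Tests

Let $M=10S$. For integers $j_1,j_2$ with even sum, the square $M(j_1,j_2)+[-S,S]^2$ is the *block* with indices $j_1$, $j_2$, and $j_3=(j_1+j_2)/2$. On it, $|\pi_v-Mj_v|\le S$. The index $j_v$ is *live* if it belongs to $I_v$, where

$$I_1=\{2i:0\le i\le m\},\quad I_2=\{4i:1\le i\le m\},\quad I_3=\{3i-1:1\le i\le m\}.$$

A block without a live index is *free*.

A *test* is a set together with an inequality required on it. The *main tests* are the following, for $1\le i\le m$.

| Test | Points | Live indices | Requirement |
|---|---|---|---|
| $O$ | $(0,0)$ | $j_1$ | $G\ge1$ |
| $A_i$ | $M(2i-2,4i)+(u,u)$, $0\le u\le S$ | $j_1,j_2,j_3$ | $G\le0$ |
| $B_i$ | $M(2i,4i)+(u,u)$, $0\le u\le S$ | $j_1,j_2$ | $G\ge0$ |
| $B_i'$ | $M(2i,4i-2)+(u+a_i,u-a_i)$, $0\le u\le S-a_i$ | $j_1,j_3$ | $G\ge0$ |
| $Z$ | $M(2m,-2m)+(u,u)$, $u\in[0,b-1]\cup[b+1,S]$ | $j_1$ | $G\le0$ |

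In addition, every free block with $|j_1|,|j_2|\le400m$ is a test, with requirement $(-1)^{(j_1-j_2)/2}G\ge0$. Different tests lie in different blocks.

### B. The Central Target

Let $\kappa=1/(30m)$ and $R_0=10^4mS$. Assign $c_O=3$. For every other test $T$, let $c_T=2$ if it requires $G\ge0$, and $c_T=-2$ if it requires $G\le0$. With distance measured in the maximum norm, define

$$f_0(z)=\sum_T c_T\left[\,2-\operatorname{dist}(z,T)/\kappa\,\right]_0^1. \tag{1}$$

The summands have disjoint supports, all contained in $D(R_0)$. If $|G-f_0|\le2+\tau$, then $G$ satisfies every requirement, up to $\tau$, on the $\kappa$-neighborhood of its test.

**Lemma 1:** Suppose the instance is solvable. For every sigmoidal $\phi$ and every $\tau>0$ there is a network $\mathcal N$ with $4m+2$ neurons which is a standard wave and satisfies

$$\sup_{\mathbf R^2}|\mathcal N-f_0|<2+\tau,\qquad \sup_{\mathbf R^2\setminus\Sigma(R_0)}|\mathcal N|<\tau .$$

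□

**Lemma 2:** Suppose the instance is not solvable. If a standard wave satisfies all requirements up to an additive error $\eta\ge0$, then $\eta>2^{-m-9}$. □

## III. Waves with Arbitrary Directions

A network may use any directions, and nearly parallel neurons may have huge output weights that almost cancel. We therefore need estimates that involve neither the separation of the directions nor the sizes of the individual waves.

Fix even, smooth probability densities $a$, supported in $[-1,1]$, and $\chi$, supported in $D(1)$. Let $\chi_\rho(x)=\rho^{-2}\chi(x/\rho)$. Given unit vectors $\theta_1,\dots,\theta_L$ and a length $\ell$, let $\alpha_j$ be the distribution of $\ell u\theta_j$, where $u$ has density $a$. Convolution with $\alpha_j$ averages along $\theta_j$. Write $\delta_0$ for the unit mass at the origin.

**Lemma 3:** If $0<\rho\le\ell$ and $1\le j\le L$, then

$$\mu_j=\chi_\rho*\alpha_j*(\delta_0-\alpha_1*\alpha_1)*\cdots*(\delta_0-\alpha_{j-1}*\alpha_{j-1})$$

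satisfies $\|\mu_j\|_1\le CL^2\ln(2\ell/\rho)$. □

The trivial bound is $2^{j-1}$. The polynomial bound is what will give an exponential gap in the number of neurons.

**Theorem 4:** Let $0<\rho\le R\le W\le r/(6L)$ and $\tau>0$. Let $U$ be a union of $P$ strips of the form $\{|\pi_v-c|\le W\}$, and let $E$ have area at most $\tau\rho^2$. Suppose an $L$-wave $F$ satisfies

$$|F|\le6\ \text{ on }D(r),\qquad |F|\le\tau\ \text{ on }D(r)\setminus(U\cup E).$$

Then there is a standard wave $G$ such that

$$\sup_{D(R)}|F*\chi_\rho*\chi_\rho-G|\le CL^3\ln\frac r\rho\left(\tau+P\sqrt{\frac{LRW}{\rho r}}\right). \tag{2}$$

□

## IV. Complexity of Synthesis

A piecewise linear function is assumed continuous. It is given by a triangulation of $Q$ with rational vertices and rational values, written in binary. The *size* $s$ of a specification is its total bit length.

### A. Upper and Lower Limits

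**Theorem 5:** From a SUBSET SUM instance of length $n_0$ and an integer $k\ge1$, one can construct piecewise linear functions $f_-<f_+$, in time polynomial in $n_0+k$ and of size at most $k\cdot\operatorname{poly}(n_0)$, with these properties.

1. If the instance is solvable, then for every sigmoidal $\phi$ some network with $4m+2$ neurons and three directions satisfies $f_-<\mathcal N<f_+$ on $Q$.
2. Otherwise no $2^k$-wave $F$ satisfies $f_-\le F\le f_+$ on $Q$. □

### B. A Constant Error Bound

**Theorem 6:** From a SUBSET SUM instance of length $n_0$ and an integer $L\ge1$, one can construct, in time polynomial in $n_0+L$, a piecewise linear $f$ with $|f|\le3/2$ and these properties.

1. If the instance is solvable, then for every sigmoidal $\phi$ some network with $4m+2$ neurons and three directions satisfies $\sup_Q|\mathcal N-f|<1$.
2. Otherwise every $L$-wave $F$ satisfies $\sup_Q|F-f|>1$. □

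**Corollary 7:** Let $\phi$ be sigmoidal or the rectifier $\max(0,t)$, and let $N^*$ be the least width that meets the specification. The following tasks are NP-hard.

1. For any fixed integer $p\ge1$: given a piecewise linear target and an error bound, output a number between $N^*$ and $(N^*)^p$.
2. For any fixed $0<\delta<1$: given piecewise linear limits of size $s$, output a number between $N^*$ and $2^{s^{1-\delta}}N^*$.

The same holds for the least number of plane waves, and for every fixed number $n\ge2$ of inputs. □

A synthesis method supplies an estimate, namely the width of the network it produces. The corollary therefore limits synthesis as well.

### C. An Error Bound with a Margin

Theorem 6 requires the error bound to be respected exactly. The next result shows that this is essential.

**Theorem 8:** Let $\phi$ be $\tanh$, the ramp, or $\operatorname{sign}$. Let a piecewise linear $f$ and rationals $0<\gamma\le\varepsilon\le V$ be given. Suppose some network with a nondecreasing sigmoidal transfer function and $\sum_{i\ge1}|c_i|\le V$ is within $\varepsilon$ of $f$ almost everywhere on $Q$. Then a randomized algorithm finds, with probability at least $2/3$, a $\phi$-network with $O((V/\gamma)^2)$ neurons and supremum error at most $\varepsilon+\gamma$. Its running time is polynomial in the input length and $V/\gamma$. □

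**Corollary 9:** Given $f$, $\varepsilon$, and $N\ge1$ such that $N$ step neurons achieve error $\varepsilon$, and given $0<\delta\le1$, one can synthesize a step network with $O(N^2/\delta^2)$ neurons and error at most $(1+\delta)\varepsilon$. The randomized running time is polynomial in the input length and $N/\delta$. □

## V. Example

Take $a_1=1$, $a_2=3$, and $b=3$, so that $M=40$. For a large slope $\Lambda$, the pair of neurons

$$\beta_w(t)=\tfrac12\big(\phi(\Lambda(t+w))-\phi(\Lambda(t-w))\big) \tag{3}$$

resembles the indicator of $[-w,w]$. The network of Lemma 1 is

$$\beta_{0.1}(z_1)-\beta_{0.2}(z_2-160)+\beta_{0.3}(z_1-80)-\beta_{0.4}\!\left(\tfrac{z_1+z_2}2-200\right)+\beta_{0.5}(z_1-163).$$

The test $O$ calls for the first strip. At $A_1$ this strip must be covered by a negative one, either horizontal or oblique. The horizontal choice omits $a_1$. At $A_2$ the oblique choice includes $a_2$, and displaces the last vertical strip by $3$. That strip passes through the gap in $Z$. For $b=2$ the gap moves, and all four possible displacements $0,1,3,4$ are blocked.

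## VI. Remarks

### A. Sharpness

Two inputs are necessary for a result covering all sigmoids. With one input, a polygonal function with the fewest pieces between two limits can be found efficiently [17]. A function with $p$ pieces needs at most $p$ ramps, and $N$ ramps give at most $2N+1$ pieces. The least ramp width is thus determined within a constant factor.

The exponential gap is also close to the largest possible. Limits $f_-<f_+$ of size $s$ are at least $2^{-O(s)}$ apart and have slopes at most $2^{O(s)}$. Smoothing their midpoint and applying [3] gives a network of width $2^{O(s)}$.

### B. Scope

The hard specifications have polynomial bit length, but contain exponentially thin features and exponentially small margins. The networks of Lemma 1 have $\sum_{i\ge1}|c_i|=2m+1$, so by Theorem 8 a fixed relative margin would reduce the gap to a quadratic one. We do not decide whether width $O(N^*)$ can be reached efficiently when such a margin is allowed.

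## VII. Conclusions

Complete knowledge of a function of two variables does not make it possible to predict efficiently the width needed for a prescribed maximum error, unless P = NP. The obstacle is the same for every sigmoidal transfer function, and it is already present in the choice of plane waves. For step networks, a small margin in the error restores a polynomial guarantee.

## Appendix

**Proof of Lemma 1:** Choose a subset with sum $b$. Let $u_i$ be the sum of its members among $a_1,\dots,a_i$, so that $u_0=0$ and $u_m=b$. Put $w_j=6(j+1)\kappa$, and note that $w_{2m}+3\kappa<1$. Using (3), define

$$X_i=\beta_{w_{2i}}(\pi_1-2iM-u_i),$$

$$Y_i=\begin{cases}\beta_{w_{2i-1}}(\pi_2-4iM-u_{i-1})&\text{if $a_i$ is not chosen},\\ \beta_{w_{2i-1}}(\pi_3-(3i-1)M-u_{i-1})&\text{if $a_i$ is chosen}.\end{cases}$$

Let $\mathcal N=\sum_{i=0}^mX_i-\sum_{i=1}^mY_i$.

Up to errors tending uniformly to zero as $\Lambda\to\infty$, we have $0\le\beta_w\le1$, with $\beta_w(t)=1$ for $|t|\le w-\kappa$ and $\beta_w(t)=0$ for $|t|\ge w+\kappa$. The rest of the proof is understood up to such errors.

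Parallel strips are disjoint, so $-2\le\mathcal N\le1$. Also $\mathcal N=0$ outside $\Sigma(R_0)$ and within $2\kappa$ of every free block. Within $2\kappa$ of $O$ we have $\mathcal N=1$. Within $2\kappa$ of $Z$ we have $\mathcal N=X_m=0$, because $|u-b|\ge1$ on $Z$.

Let $z$ be within $2\kappa$ of the point of $A_i$ with parameter $u$. There $\mathcal N=X_{i-1}-Y_i$. If $X_{i-1}(z)\ne0$, then $|u-u_{i-1}|\le w_{2i-2}+3\kappa$. In either case of the definition of $Y_i$, its argument then has modulus at most $w_{2i-2}+5\kappa=w_{2i-1}-\kappa$, so $Y_i(z)=1$. Hence $\mathcal N\le0$ near $A_i$.

Of the tests $B_i$ and $B_i'$, the strip $Y_i$ meets only the first if $u_i=u_{i-1}$, and only the second if $u_i=u_{i-1}+a_i$. The same computation shows that, near the test it meets, $Y_i\ne0$ implies $X_i=1$. Hence $\mathcal N\ge0$ near both tests.

Comparison with (1) gives $|\mathcal N-f_0|\le2$ everywhere. Taking $\Lambda$ large proves the lemma. □

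**Proof of Lemma 2:** Let $G$ be the standard wave, and put

$$e_1=(0,2M),\qquad e_2=(2M,0),\qquad e_3=(M,-M).$$

Then $\pi_v(e_v)=0$. These vectors change the indices of a block by $(0,2,1)$, $(2,0,1)$, and $(1,-1,0)$, respectively.

For an integer $n\ge4m$, let $T_v$ be translation by $(2n+1)e_v$. Each $T_v$ reverses the parity of $(j_1-j_2)/2$, and

$$(1-T_1)(1-T_2)(1-T_3)G=0. \tag{4}$$

Apply $\prod_{v\in J}T_v$, where $J\subseteq\{1,2,3\}$, to a block whose indices have modulus at most $n$. The index $j_v$ is unchanged if $J\subseteq\{v\}$. Otherwise its new modulus lies in $(n,10n]$, so it is not live.

First take $n=40m$, and let $z$ lie in a free block with indices of modulus at most $n$. The eight points in (4) lie in tests of alternating signs. We obtain eight numbers, each at least $-\eta$, with sum zero. Therefore

$$|G(z)|\le7\eta. \tag{5}$$

Now take $n=4m$, and set $G_v=\prod_{v'\ne v}(1-T_{v'})G$. This function depends only on $\pi_v$, and we write $G_v=h_v\circ\pi_v$. By (4),

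$$G-\sum_vG_v=(T_1T_2+T_1T_3+T_2T_3-2T_1T_2T_3)G.$$

On a main test, (5) bounds the right side by $35\eta$. If the index $j_v$ of that test is not live, then $G_v=T_vG_v$ is a signed sum of four values covered by (5), so $|G_v|\le28\eta$. Thus on each main test $G$ differs from the sum of its live components $G_v$ by at most $91\eta$.

Put $p_i(u)=h_1(2iM+u)$ and $\eta'=92\eta$. For $0\le u\le S-a_i$, the tests $A_i$, $B_i$, $B_i'$ give

$$\begin{aligned}
p_{i-1}(u)+h_2(4iM+u)+h_3((3i-1)M+u)&\le\eta',\\
p_i(u)+h_2(4iM+u)&\ge-\eta',\\
p_i(u+a_i)+h_3((3i-1)M+u)&\ge-\eta'.
\end{aligned}$$

Hence $p_{i-1}(u)\le p_i(u)+p_i(u+a_i)+3\eta'$.

Let $q_i$ be the maximum of $p_i$ over the subset sums of $a_1,\dots,a_i$. Then $q_{i-1}+3\eta'\le2(q_i+3\eta')$. The test $O$ gives $q_0\ge1-\eta'$. Since $b$ is not a subset sum, $Z$ gives $q_m\le\eta'$. Consequently $1\le2^m\cdot4\eta'=368\cdot2^m\eta$. □

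**Proof of Lemma 3:** By scaling and rotation, assume $\ell=1$ and $\theta_j=(1,0)$. Write $\theta_i=(\cos\vartheta_i,\sin\vartheta_i)$ and $q=1-\hat a^{\,2}$. Then $0\le q\le1$, the derivatives of $q$ decrease rapidly, and

$$\hat\mu_j(\xi,\eta)=\hat\chi(\rho\xi,\rho\eta)\,\hat a(\xi)\prod_{i<j}q(t_i),\qquad t_i=\xi\cos\vartheta_i+\eta\sin\vartheta_i .$$

Let $\mathcal D$ be any of the operators $1$, $\partial_\xi$, $(1+|\eta|)\partial_\eta$, $(1+|\eta|)\partial_\xi\partial_\eta$. The inequality

$$(1+|\eta|)\,|\sin\vartheta_i|\le1+|t_i|+|\xi|$$

shows that applying one of the last two operators to $q(t_i)$ gives at most $C(1+|\xi|)$. Also $|\partial_\xi q(t_i)|\le C$, and $|\mathcal D[\hat\chi(\rho\xi,\rho\eta)]|\le C/(1+\rho|\eta|)$. The product rule produces at most $(L+1)^2$ terms, in which the undifferentiated factors $q$ are at most $1$. Using the rapid decrease of $\hat a$ and $\hat a'$, we get

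$$|\mathcal D\hat\mu_j|\le\frac{CL^2}{(1+|\xi|)(1+\rho|\eta|)}. \tag{6}$$

The Cauchy–Schwarz inequality with weight $(1+|x_1|)(1+|x_2|)$, followed by Plancherel's theorem, gives the Carlson-type bound

$$\|g\|_1\le C\sum_{c,d\in\{0,1\}}\|\partial_\xi^c\partial_\eta^d\hat g\|_2 . \tag{7}$$

Split $\hat\mu_j$ by a smooth dyadic partition of unity in $\eta$, with $1+|\eta|$ comparable to $2^k$ on the $k$th piece, $k\ge0$. Rescale $\eta$ by $2^k$ in that piece. This does not change the $L_1$ norm of its inverse transform. By (6) and (7), that norm is at most $CL^2/(1+\rho2^k)$. Summing over $k$ proves the lemma. □

**Proof of Theorem 4:** Let $y$ be a signed measure on $D(R)$, of total variation at most $1$, which annihilates all $g\circ\pi_v$ with $g$ continuous. Put $\psi=\chi_\rho*\chi_\rho*y$. By the Hahn–Banach and Riesz theorems, it suffices to bound $|\int F\psi|$ by the right side of (2).

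Choose unit vectors $\theta_j\perp\omega_j$, and let $\ell=r/(4L)$. The $j$th wave of $F$ is invariant under convolution with $\alpha_j$. Hence $F$ is orthogonal to

$$(\delta_0-\alpha_1*\alpha_1)*\cdots*(\delta_0-\alpha_L*\alpha_L)*\psi .$$

Telescoping this product gives

$$\int F\psi=\sum_{j=1}^L\int F\,(\mu_j*\nu_j),\qquad \nu_j=\alpha_j*\chi_\rho*y. \tag{8}$$

Each $\mu_j*\nu_j$ is supported in $D(R+2\rho+2L\ell)\subseteq D(r)$. Moreover, $\|\nu_j\|_1\le1$ and $\|\nu_j\|_\infty\le C\rho^{-2}$.

We bound the mass of $|\nu_j|$ in an arbitrary strip $H=\{|\pi_v-c|\le W\}$. Let $\theta$ be a unit vector along $H$, and let $d$ be the modulus of the sine of the angle between $\theta$ and $\theta_j$. Every translate of $\alpha_j$ gives $H$ mass at most $CW/(\ell d)$. Thus

$$\int_H|\nu_j|\le CW/(\ell d). \tag{9}$$

For small $d$ we use cancellation. The image of $y$ under the projection $p\mapsto p-(p\cdot\theta)\theta$ is zero, and the projection moves each point of $D(R)$ by at most $R$. Subtracting this image from $y$ gives

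$$\|\nu_j\|_1\le R\,\|\partial_\theta(\alpha_j*\chi_\rho)\|_1\le CR\,(1/\ell+d/\rho). \tag{10}$$

In the last step, the component of the derivative along $\theta_j$ falls on $\alpha_j$, and the perpendicular component on $\chi_\rho$.

The smaller of two numbers is at most their geometric mean, and $R\rho\le W\ell$. So (9) and (10) imply

$$\int_H|\nu_j|\le C\sqrt{RW/(\ell\rho)}.$$

This holds for every translate of $H$. Split each integral in (8) into the parts over $U$, over $E\setminus U$, and over the remainder. We obtain

$$\left|\int F\,(\mu_j*\nu_j)\right|\le C\|\mu_j\|_1\left(P\sqrt{\frac{RW}{\ell\rho}}+\frac{\operatorname{area}(E)}{\rho^2}+\tau\right).$$

Lemma 3 and summation over $j$ give (2). □

**Proof of Theorem 5:** We begin with a step that is also used for Theorem 6. For $R>0$ put

$$f_R(x)=f_0(R_0x/R),\qquad q=2R_0/\kappa,\qquad \rho=R/q .$$

Suppose the instance is not solvable, and an $L$-wave $F$ satisfies $|F-f_R|\le2+\tau$ on $D(R)$. Then $F$ meets each requirement, up to $\tau$, on the $2\rho$-neighborhood of the rescaled test. Hence $F*\chi_\rho*\chi_\rho$ meets it, up to $\tau$, on the test itself. If Theorem 4 approximates this function within $\Delta$, then Lemma 2 yields

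$$\tau+\Delta>2^{-m-9}. \tag{11}$$

Now let $L=2^k$ and $R=\tau=2^{-t}$, where $t=C_1(k+m+\lceil\log_2S\rceil)$ and $C_1$ is a large absolute integer. Define $\zeta=[\,2-\min_v|\pi_v|/R\,]_0^1$ and

$$f_+=\min(f_R+2,\,5\zeta)+\tau,\qquad f_-=\max(f_R-2,\,-5\zeta)-\tau .$$

On $\Sigma(R)$ these limits are $f_R\pm(2+\tau)$. Elsewhere they enclose $[-\tau,\tau]$, and outside $\Sigma(2R)$ they equal $\pm\tau$. Assertion 1 follows by rescaling Lemma 1.

Suppose the instance is not solvable and an $L$-wave lies between the limits. Theorem 4 applies with $r=1$, $W=2R$, $P=3$, and $E=\emptyset$. It gives

$$\Delta\le C\,2^{4k}(t+\ln q)\sqrt q\;2^{-t/2}.$$

Since $q=6\cdot10^5m^2S$, this contradicts (11) when $C_1$ is large.

The limits are affine on the cells of an explicit arrangement of $\operatorname{poly}(m)$ lines. The lines and the affine pieces have coefficients of $O(t)$ bits. Triangulating the arrangement gives the stated size and time. □

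**Proof of Theorem 6:** Here the smallness of $F$ must be forced by the target. We use alternating stripes in $L+1$ nested frames, with a different direction in each frame.

Let $t=C_1(L+m+\lceil\log_2S\rceil)$, $\tau=2^{-t}$, $r_i=2^{-it}$, and $R=r_{L+1}$. Take $f_R$, $q$, and $\rho$ as above, and put $\kappa_1=\tau\rho^2$. Define $\sigma:\mathbf R\to[-1,1]$ by

$$\sigma(u)=\min\{1,\,u/\kappa_1,\,(1-u)/\kappa_1\}\ \text{ for }0\le u\le1,\qquad \sigma(u+1)=-\sigma(u).$$

For $0\le i\le L$ set $n_i=(1,i)$, $d_i=r_i/(20L^2)$, and

$$\sigma_i(x)=\sigma\!\left(\frac{n_i\cdot x}{d_i}\right),\qquad \zeta_i(x)=\left[\min\left(2-\frac{2\|x\|_\infty}{r_i},\ \frac{\min_v|\pi_v(x)|}{r_{i+1}}-1\right)\right]_0^1 .$$

We prove the theorem with error bound $2+\tau$ for

$$f=f_R+2\sum_{i=0}^L\max\big(-\zeta_i,\min(\zeta_i,\sigma_i)\big).$$

Division by $2+\tau$ then gives the stated form.

The $i$th summand vanishes unless $r_{i+1}<\|x\|_\infty<r_i$, and it vanishes on $\Sigma(R)$. So at most one term of $f$ is nonzero at any point, and $|f|\le3$. Each frame meets $O(L^3)$ stripes, and all coefficients have $O(Lt)$ bits. Hence $f$ can be constructed in polynomial time. Since $f=f_R$ on $\Sigma(R)$ and $|f|\le2$ elsewhere, Lemma 1 gives assertion 1.

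Suppose the instance is not solvable and an $L$-wave $F$ satisfies $|F-f|\le2+\tau$ on $Q$. Then $|F|\le6$ on $Q$. Choose unit vectors $\theta_j\perp\omega_j$.

A unit vector $\theta$ satisfies $|n_i\cdot\theta|<1/(5L)$ for at most one $i$. Otherwise its second coordinate would have modulus below $2/(5L)$ and its first below $(1+2L)/(5L)$, and these two bounds sum to at most $1$. We can therefore fix $i$ such that $|n_i\cdot\theta_j|\ge1/(5L)$ for all $j$.

Put $h_j=d_i\theta_j/(n_i\cdot\theta_j)$, and $h_J=\sum_{j\in J}h_j$ for $J\subseteq\{1,\dots,L\}$. Then $|h_J|\le r_i/4$ and

$$\sigma_i(x+h_J)=(-1)^{|J|}\sigma_i(x),\qquad \sum_J(-1)^{|J|}F(x+h_J)=0. \tag{12}$$

Let $r=r_i/4$ and $W=2r_{i+1}$, and define

$$U=\bigcup_J\big(\Sigma(W)-h_J\big),\qquad E=\{x\in D(r):|\sigma_i(x)|<1\}.$$

The set $U$ is a union of $P=3\cdot2^L$ strips. A horizontal chord of $D(r)$ meets $E$ in length at most $2\kappa_1r_i$, so $E$ has area at most $\kappa_1$.

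If $x\in D(r)\setminus(U\cup E)$, then $\zeta_i=1$ at every point $x+h_J$. Therefore $f(x+h_J)=2(-1)^{|J|}\sigma_i(x)$, and

$$(-1)^{|J|}\sigma_i(x)\,F(x+h_J)\ge-\tau .$$

By (12), these $2^L$ numbers have sum zero. Hence $|F(x)|\le2^L\tau$.

Apply Theorem 4 with $2^L\tau$ in place of $\tau$. Here $W/r=2^{3-t}$ and $\ln(r/\rho)\le(L+1)t+\ln q$, so

$$\Delta\le CL^52^L(t+\ln q)\sqrt q\;2^{-t/2}.$$

For large $C_1$ this contradicts (11). □

**Proof of Corollary 7:** Up to a constant, a ramp is a difference of two rectifiers. So in all cases $N^*\le8m+4$ for solvable instances.

For the first task, use Theorem 6 with $L=(8m+4)^p$. The estimate is at most $L$ exactly when the instance is solvable.

For the second, use Theorem 5. Since $s\le k\operatorname{poly}(n_0)$, some $k$ polynomial in $n_0$ satisfies $2^{s^{1-\delta}}(8m+4)\le2^k$. The estimate is then at most $2^k$ exactly when the instance is solvable.

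For $n>2$ inputs, extend the specification to $[-1,1]^n$ independently of the new variables. The small networks remain valid, and the restriction of an $L$-wave to the original plane is an $L$-wave. □

**Proof of Theorem 8:** It suffices to obtain error $\varepsilon+9\gamma$. We use the following standard fact [16, Theorems 2.6.7 and 2.14.1]. For a class of functions bounded by $1$ whose subgraphs have bounded Vapnik–Chervonenkis dimension, the expected uniform error of means over $N$ independent samples is $O(N^{-1/2})$.

Subtract $f(0)$ from $f$. The assumed network then has $|c_0|\le2V$, and $|f|\le4V$. A nondecreasing sigmoid is almost everywhere an average of shifted signs. Hence the network is almost everywhere on $Q$ an average of members of

$$\mathcal H=\{3V\operatorname{sign}(w\cdot x+t):\|w\|_\infty=1,\ t\in\mathbf R\}.$$

Put $\tilde f=\gamma\lfloor f/\gamma\rfloor$, $B=8V$, and $\lambda=\gamma/B^2$. Then $|h-\tilde f|\le B$ for $h\in\mathcal H$. Integrals below use normalized area on $Q$.

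Given $h_1,\dots,h_j\in\mathcal H$, let $e_j=\sum_{i\le j}(h_i-\tilde f)$ and $\Phi_j=\int\cosh(\lambda e_j)$. Choose $h_{j+1}\in\mathcal H$ with

$$\int(h_{j+1}-\tilde f)\sinh(\lambda e_j)\le(\varepsilon+2\gamma)\Phi_j. \tag{13}$$

By averaging, some member of $\mathcal H$ satisfies (13) even with $\varepsilon+\gamma$. The search is described at the end of the proof.

For $|d|\le1$ we have $\cosh(u+d)\le(1+d^2)\cosh u+d\sinh u$. Therefore $\Phi_{j+1}\le(1+\lambda(\varepsilon+3\gamma))\Phi_j$. By Markov's inequality, $H=T^{-1}\sum_{i\le T}h_i$ satisfies $|H-\tilde f|\le\varepsilon+4\gamma$ outside a set of measure at most $2e^{-\lambda\gamma T}$.

Choose a rational $0<\rho\le1$, of polynomial bit length, such that $f$ varies by at most $\gamma$ over distances $2\rho$ in the maximum norm. Take

$$T=\left\lceil(B/\gamma)^2\ln\big(2B/(\gamma\rho^2)\big)\right\rceil .$$

The exceptional set then has measure at most $\gamma\rho^2/B$. For $x\in Q$ and $z$ uniform in $Q$, the point $x'=(1-\rho)x+\rho z$ is uniform on a subsquare of measure $\rho^2$. Hence $|\mathbf E\,H(x')-f(x)|\le\varepsilon+7\gamma$ for every $x\in Q$.

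Write $h_i=3V\operatorname{sign}(w_i\cdot x+t_i)$. With $i$ uniform in $\{1,\dots,T\}$, consider the random neuron

$$x\mapsto3V\phi\big(\Lambda(w_i\cdot x'+t_i)\big).$$

The variable $w_i\cdot x'$ has density at most $1/(2\rho)$. So we can choose $\Lambda$ of polynomial bit length, and round $z$ to polynomially many bits, while keeping the mean of this neuron within $\gamma$ of $\mathbf E\,H(x')$ for all $x$. Since $\phi$ is monotone, the quoted fact applies to the functions $(w,t)\mapsto\phi(w\cdot x+t)$, $x\in Q$. With probability at least $9/10$, the average of $O((V/\gamma)^2)$ independent neurons has error at most $\varepsilon+9\gamma$ on $Q$.

It remains to implement (13). The functions $\tilde f$ and $e_j$ are constant on polynomially many rational polygons. We can therefore sample from the density $\cosh(\lambda e_j)/\Phi_j$ to exponential accuracy in polynomial time. Polynomially many samples estimate the mean of $(h-\tilde f)\tanh(\lambda e_j)$ within $\gamma/4$, simultaneously for all $h\in\mathcal H$, with failure probability at most $1/(10T)$.

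The density is at most $e^{\lambda BT}$. We may thus round the points at which $h$ is evaluated to one fixed grid of polynomial bit length, changing each mean by at most $\gamma/4$. Half-planes divide the rounded sample in only polynomially many ways. Enumerating them and taking the best gives (13). The bit length of $h_{j+1}$ is bounded by a polynomial independent of $j$, so all $T$ steps take polynomial time. □

**Proof of Corollary 9:** Merge neurons that have the same boundary line, and absorb into $c_0$ those that are constant on the interior of $Q$. This changes the network only on a null set. Across a remaining line, away from the other lines, the network jumps by $2|c_i|$. Since $f$ is continuous, $|c_i|\le\varepsilon$. Apply Theorem 8 with $V=N\varepsilon$ and $\gamma=\delta\varepsilon$. □
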